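# SGD Decouples Across Samples in Deep Networks with Near-Minimal Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters a deep network needs before stochastic gradient descent (SGD) fits its data quickly. We consider networks of any fixed depth and of width $m$, with a smooth odd activation such as tanh and a mean-centered last hidden layer. All weight matrices start from the usual Gaussian initialization and are trained with one constant learning rate. For $N\le m^2/\operatorname{polylog} m$ Gaussian inputs and any bounded labels fixed in advance, we prove that SGD with any minibatch size converges to zero loss, shrinking the error by a constant factor in every epoch. The number of parameters is optimal up to logarithmic factors. The mechanism is a spectral form of low gradient confusion: throughout training, the Gram matrix of the per-sample gradients stays close to a multiple of the identity.

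## 1 Introduction

In practice, SGD with a constant learning rate quickly fits networks that have more parameters than training points. Sankararaman et al. (2020) proposed an explanation. In such networks the gradients of different samples are nearly orthogonal, so SGD treats each sample almost separately. They measured the departure from this ideal by *gradient confusion*, bounded it at or near weights chosen independently of the data, and tracked it experimentally during training.

Two things are needed to turn this explanation into a theorem. Near-orthogonality must be proved at the weights that SGD visits. It must also hold as soon as the parameters outnumber the $N$ samples, which means width about $\sqrt N$. Known convergence proofs for deep networks on general labels need a layer of width at least $N$, or a specially rescaled initialization (section 6).

**Our contributions.**

- We introduce a spectral version of gradient confusion. When it is low, an epoch of SGD multiplies the residual vector by almost exactly a constant (sections 2 and 3).
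- We prove that spectral confusion stays low for all time in networks of any fixed depth and of width $\sqrt N\operatorname{polylog}N$ (section 4). To our knowledge, this is the first proof of convergence to zero loss for a deep network of near-minimal size whose weight matrices are all trained from an unscaled Gaussian initialization.
- We derive this from a more general principle. Weights that concentrate like a Gaussian vector and respect the network's symmetries obey sharp spectral estimates, even when they depend on the data (section 5).

All proofs are in the appendix.

## 2 Spectral gradient confusion

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable's norm. Entrywise products are written $\odot$.

**Preliminaries.** A model $f(\theta,x)$ has residuals $r_k(\theta)=f(\theta,x_k)-y_k$ and losses $\mathcal L_k=r_k^2/2$ for $k\in[N]$. Each *epoch* splits $[N]$ into minibatches $S$ and performs, for each in turn,
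$$\theta\leftarrow\theta-\alpha\sum_{k\in S}\nabla\mathcal L_k(\theta).$$
The *schedule* of minibatches is arbitrary but fixed in advance. This covers single-sample SGD with random reshuffling, as well as full-batch gradient descent.

**Spectral confusion.** SGD evaluates different samples at different weights. For a list $\vartheta=(\theta^{(1)},\dots,\theta^{(N)})$, let $J(\vartheta)$ have rows $\nabla_\theta f(\theta^{(k)},x_k)$. A single $\theta$ stands for the constant list.

**Definition 2.1.** A pair of lists has *spectral confusion* at most $\eta$, at level $\lambda>0$, if
$$\|J(\vartheta')J(\vartheta)^\top-\lambda I\|\le\eta .$$

At a single $\theta$, and for $\eta\le\lambda/2$, this bounds the total gradient confusion of every set $S$ of samples:
$$\Big|\sum_{k\ne k'\in S}\langle\nabla\mathcal L_k,\nabla\mathcal L_{k'}\rangle\Big|\le\frac{4\eta}{\lambda}\sum_{k\in S}\|\nabla\mathcal L_k\|^2 .$$

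**Observations in a simplified setting.** Take $N$ independent random unit vectors in dimension $P$. Summing pairwise bounds controls their Gram matrix only when $P\gg N^2$. Their spectral confusion, however, is of order $\sqrt{N/P}$. The spectral notion therefore detects the overparameterization threshold.

## 3 SGD is fast when spectral confusion is low

Consider an epoch leading from $\theta^-$ to $\theta^+$. Let $\vartheta$ list the weights at which it evaluates the $N$ gradients.

**Proposition 3.1.** Suppose $(\vartheta',\vartheta)$ has spectral confusion at most $\eta$ for every list $\vartheta'$ on the segments $[\theta^-,\vartheta]$ and $[\theta^-,\theta^+]$. If $\alpha\lambda\le1$ and $\alpha\eta\log_2(4N)\le1/2$, then
$$\|r(\theta^+)-(1-\alpha\lambda)r(\theta^-)\|\le4\alpha\eta\log_2(4N)\,\|r(\theta^-)\|.$$

The difficulty lies in verifying the hypothesis along the path of SGD.

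## 4 Near-minimal width keeps confusion low throughout training

**Setting.** The weights are $\theta=(W_1,\dots,W_L)$, with each $W_l\in\mathbb R^{m\times m}$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$ subtract the mean over units. For $x\in\mathbb R^m$, set $h^0=x/\sqrt m$ and
$$z^l=W_lh^{l-1}\ \ (l<L),\qquad z^L=\Pi W_Lh^{L-1},\qquad h^l=\frac{\sigma(z^l)}{\sqrt m},\qquad f(\theta,x)=\mathbf 1^\top h^L .$$
The activation has two properties, both satisfied by tanh, erf and arctan.

- **(P1)** $\sigma$ is odd and not linear.
- **(P2)** $\sigma$ is smooth, and each of $\sigma',\sigma'',\dots$ is bounded.

The initial weights $\theta_0$ and the inputs $X=(x_1,\dots,x_N)$ have independent $\mathcal N(0,1)$ entries. Thus the effective weights $\hat W_l=W_l/\sqrt m$ have the usual variance $1/\text{fan-in}$, and initial outputs are of order one. Put
$$\ell=\log m,\qquad \epsilon=\frac{\sqrt{N+m}}{m},\qquad \lambda=\mathbb E\|\nabla_\theta f(\theta_0,x_1)\|^2 .$$
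For large $m$, the level $\lambda$ lies between two positive constants (appendix A.6).

**Main result.**

**Theorem 4.1.** Fix $L\ge1$, an activation satisfying (P1) and (P2), and $\gamma\in(0,1]$. There are constants $C_0,C_1,m_0$ with the following property. Let
$$m\ge m_0,\qquad N\le m^2/\log^{C_0}m,\qquad \eta=\epsilon\log^{C_1}m ,$$
so that $\eta\le1/\log m$. For every $y\in[-1,1]^N$ and every schedule, SGD with learning rate $\alpha=\gamma/\lambda$ satisfies the following, with probability at least $1-e^{-\log^2m}$ over $(\theta_0,X)$.

1. At every iterate $\theta$, $\;\|J(\theta)J(\theta)^\top-\lambda I\|\le\eta$.
2. In every epoch, $\;\|r(\theta^+)-(1-\gamma)r(\theta^-)\|\le\eta\,\|r(\theta^-)\|$.

In particular, the weights converge to an exact fit, and $O(1+\log(1/\delta))$ epochs multiply the loss by at most $\delta$.

The theorem includes uniformly random $\pm1$ labels, as in the memorization experiments of Zhang et al. (2017).

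**The size is optimal up to logarithms.** If $Lm^2<N$, the image of the smooth map $\theta\mapsto(f(\theta,x_k))_k$ has measure zero. Almost no label vector can then be fitted.

**The conclusion is not uniform near initialization.** A rank-one change of $W_1$, of norm about $\sqrt m$, makes $W_1x_1=0$ and hence $\nabla_\theta f(\theta,x_1)=0$. Yet fitting residuals of order one moves the weights by order $\sqrt N$. For $N\gg m$, every ball around $\theta_0$ that contains the trajectory therefore contains singular Jacobians.

**The role of centering.** Without $\Pi$, the backpropagated vectors of all samples share a common component. Already for $L=1$, this gives the Gram matrix eigenvalues of order $N/m$ (Montanari and Zhong, 2022), so part 1 fails for tanh. The single centering step removes this component at every layer.

## 5 A more general result on data-dependent weights

A *state* is a tuple $\zeta=(\zeta_1,\dots,\zeta_s,X)$ of $s\le m^3$ parameter vectors and the inputs. We write $D$ for the derivative in $\zeta$, and $V$ for an independent standard Gaussian vector of the same shape. A list is *linear* if $\theta^{(k)}=\sum_i\rho_{ki}\zeta_i$, with deterministic coefficients satisfying $\|\rho_k\|\le\ell$.

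Let $\mathcal G$ be the group that permutes the units within each layer $0,\dots,L$ and flips the signs of units in layers $0,\dots,L-1$. It acts on the adjacent rows and columns of every $\zeta_i$ and, for layer $0$, on the inputs. It leaves $f$ unchanged.

A *test function* is a smooth function of $\zeta$, with values in a finite-dimensional normed space, whose value and derivative are at most $(m+\|\zeta\|)^C$. Here $C=C(L,\sigma)$ is fixed and large enough to include all functions used below.

**Definition 5.1.** A family of laws $(\mathbb Q_y)_{y\in[-1,1]^N}$ of $\zeta$ is *admissible* if the following hold for every $y$.

- **(A1)** For test functions $F$ and $1\le p\le\ell^3$,
$$\|F-\mathbb EF\|_{L^p}\le\ell^5\|DF[V]\|_{L^p}+m^{-10}.$$
- **(A2)** $\mathbb Q_y$ is invariant under $\mathcal G$.
- **(A3)** If a scalar test function $\psi$ is odd in one input $x_k$, then
$$|\mathbb E\psi|\le\ell^5\sup_{y'}\|D\psi\|_{L^2(\mathbb Q_{y'})}+m^{-10}.$$

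We write $A\prec a$ if $\|A\|_{L^p(\mathbb Q_y)}\le\ell^Ca$ for $p=c\ell^3$, uniformly in $y$ and in all indices. The constants $c,C>0$ depend only on $L$ and $\sigma$. This relation respects products, and maxima over polynomially many indices. It implies $A\le e\ell^Ca$ outside an event of probability $e^{-c\ell^3}$.

**Theorem 5.2.** Let $N\le m^2$, let $\zeta$ be admissible, and let $\vartheta,\vartheta'$ be linear lists. Write $f_k=f(\theta^{(k)},x_k)$ and $r_k=f_k-y_k$. Let $a=(c_k)_k$ or $a=(c_kr_k)_k$, with deterministic $|c_k|\le1$. Then:

1. $\|J(\vartheta)\|\prec1$.
2. $\|\sum_ka_k\nabla_\theta^2f_k\|\prec\epsilon$.
3. For each $l$, the $m\times m$ matrix $\sum_ka_k\nabla_{W_l}f_k$ has operator norm $\prec\epsilon\sqrt m$.
4. The off-diagonal part of $J(\vartheta)J(\vartheta')^\top$ has norm $\prec\epsilon$.

Theorem 4.1 follows by induction on time. Theorem 5.2 makes each SGD step stable, so the next state is, on an event of high probability, a Lipschitz function of the Gaussian vector $(\theta_0,X)$. After a cutoff, that state is again admissible.

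## 6 Related work

**Connections to gradient confusion.** Sankararaman et al. (2020) prove convergence up to a noise floor, assuming a pairwise confusion bound along the whole path. Here the confusion bound along the path is a conclusion, and there is no noise floor.

**Other work on SGD convergence.** Du et al. (2019), Allen-Zhu et al. (2019) and Zou and Gu (2019) treat deep networks whose width is a large power of $N$. Nguyen and Mondelli (2020) and Nguyen (2021) need only one wide layer, but its width is at least $N$. For one hidden layer, Oymak and Soltanolkotabi (2020) need order $N^2$ parameters, and Song et al. (2021) lower the exponent to $3/2$. Oymak and Soltanolkotabi observe success with order $N$ parameters and leave this gap open. These results allow more general data than ours.

**Near-minimal overparameterization.** Montanari and Zhong (2022) and Bombari et al. (2022) show that the Gram matrix is well conditioned *at initialization* with $N\operatorname{polylog}N$ parameters, for shallow and deep networks respectively. The latter also prove convergence after duplicating the last hidden layer and enlarging the output variance by a factor depending on $N$ and the widths. This induces lazy training (Chizat et al., 2019). We use neither modification.

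**Techniques.** Concentration through higher derivatives goes back to Adamczak and Wolff (2015). Rajendran and Tulsiani (2023) use a related recursion for random matrices. Diagrams for network derivatives appear in Dyer and Gur-Ari (2020). The idea that gradient descent stays in a good region because it depends weakly on each sample is prominent in Ma et al. (2020). The published inequalities we use are stated in appendix B.

## 7 Discussion

In the setting of Theorem 4.1, the picture behind gradient confusion is correct. A polylogarithmic excess of parameters over samples makes SGD decouple across samples, at every fixed depth.

The result has limits. The logarithmic exponents depend on the depth. The inputs are Gaussian, of dimension equal to the width, and the labels do not depend on them. The output is a fixed sum over a centered last layer. Our proof does not cover ReLU activations, an uncentered last layer, or labels that depend on the inputs.

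## References

- R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields*, 2015.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
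- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- G. Rajendran, M. Tulsiani. Concentration of polynomial random matrices via Efron–Stein inequalities. *SODA*, 2023.
- K. A. Sankararaman, S. De, Z. Xu, W. R. Huang, T. Goldstein. The impact of neural network overparameterization on gradient confusion and stochastic gradient descent. *ICML*, 2020.
- C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, V. Cevher. Subquadratic overparameterization for shallow neural networks. *NeurIPS*, 2021.
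- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
- D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. *NeurIPS*, 2019.

# Appendix

- Appendix A.1 proves Proposition 3.1.
- Appendices A.2–A.4 bound the network's vectors, its derivatives and their means.
- Appendix A.5 proves Theorem 5.2, and appendix A.6 proves Theorem 4.1.
- Appendix B states the standard tools (T1)–(T4).

## A Missing proofs

### A.1 Proof of Proposition 3.1

Number the samples in visiting order, and let $\mathcal I$ be the set of dyadic subintervals of $[2^{\lceil\log_2N\rceil}]$. Let $u_k\in\{0,1\}^{\mathcal I}$ mark the intervals containing $k$. The samples in minibatches before that of $k$ form an initial segment; let $v_k$ mark its dyadic decomposition. Then $\|u_k\|^2,\|v_k\|^2\le n_*:=\log_2(4N)$. Moreover, $T_{kk'}=\langle v_k,u_{k'}\rangle$ is the indicator that $k'$ lies in an earlier minibatch than $k$.

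Let $\tilde r_k=r_k(\theta^{(k)})$. Integrating along the two segments gives
$$\tilde r=r(\theta^-)-\alpha(T\odot K)\tilde r,\qquad r(\theta^+)=r(\theta^-)-\alpha K'\tilde r,$$
where $K$ and $K'$ are within $\eta$ of $\lambda I$. Since $T$ has zero diagonal, (T4) gives $\|T\odot K\|\le n_*\eta$. Hence $\|\tilde r\|\le2\|r(\theta^-)\|$ and $\|\tilde r-r(\theta^-)\|\le2\alpha n_*\eta\|r(\theta^-)\|$. Substituting in the second identity proves the claim. ∎

### A.2 Forward and backward vectors

Through appendix A.5, we work under the hypotheses of Theorem 5.2. Quantities with subscript $k$ are evaluated at $(\theta^{(k)},x_k)$. We have $\nabla_{W_l}f=b^l(h^{l-1})^\top$, where
$$b^L=\Pi\sigma'(z^L)/\sqrt m,\qquad b^l=\sigma'(z^l)\odot\hat W_{l+1}^\top b^{l+1}.$$
Let $H^l$ and $B^l$ have rows $h^l_k$ and $b^l_k$. Split $[N]$ into $\lceil N/m\rceil$ *blocks* of at most $m$ samples.

Call a vector $v(\zeta)$, indexed by the units of one layer, *regular* if it is equivariant under permutations of units and satisfies $\|v\|_\infty\prec1$ and $\|Dv\|\prec1$.

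**Lemma A.1.**

(a) $\|\hat W_l\|\prec1$ at every $\theta^{(k)}$.

(b) Regularity is preserved by entrywise products, by $\sigma$ and its derivatives, and by multiplication with $\hat W_l$, $\hat W_l^\top$ or $\Pi$. In particular, $x_k$, $z_k^l$, $\sqrt m\,h^l_k$, $\sqrt m\,b^l_k$ and $\sqrt m\,\hat W_l^\top b_k^l$ are regular.

(c) $\|H^l_S\|,\|B^l_S\|\prec1$ for each block $S$. Hence $\|H^l\|,\|B^l\|\prec\epsilon\sqrt m$.

(d) $|r_k|\prec1$, and $|\langle h^l_k,h^l_{k'}\rangle|\prec m^{-1/2}$ for $k\ne k'$.

*Proof.* (a) Sign flips give $\mathbb EW_l=0$. Apply (A1) and (T2).

(b) Only multiplication by $\hat W$ or $\hat W^\top$ needs an argument. For regular $v$, we have $\|\hat Wv\|\prec\sqrt m$ and $\|D(\hat Wv)\|\prec1$. The coordinates of $\hat Wv$ have equal means by (A2), so these means are $\prec1$. Apply (A1) to each coordinate. The input $x_k$ is regular by (A1), since its mean is zero.

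(c) All these matrices have mean zero. For $B^L$ this follows from permutation invariance and $\mathbf 1^\top b^L=0$. For the other matrices that we use, namely $H^0,\dots,H^{L-1}$ and $B^1,\dots,B^{L-1}$, it follows from sign flips. (Here and below, $H^l$ always has $l<L$.)

Consider a unit variation $\delta\zeta$, which induces $\delta W^{(k)}=\sum_i\rho_{ki}\delta W_{(i)}$. For a matrix $P$ with rows $p_k$, (T4) gives
$$\sum_k\|\delta W^{(k)}p_k\|^2\le\big\|[\rho_k\otimes p_k]_k\big\|^2\le\ell^2\|P\|^2,$$
and the same holds for transposes. Up to factors $\Pi$, the variations satisfy
$$\delta z^l=\delta W_lh^{l-1}+W_l\,\delta h^{l-1},$$
$$\delta b^l=\sigma''(z^l)\odot\delta z^l\odot\hat W_{l+1}^\top b^{l+1}+\sigma'(z^l)\odot\delta(\hat W_{l+1}^\top b^{l+1}),$$
with $\mathbf 1/\sqrt m$ replacing $\hat W_{l+1}^\top b^{l+1}$ when $l=L$.

Proceed in the order $H^0_S,\dots,H^{L-1}_S,B^L_S,\dots,B^1_S$. The earlier bounds show that the variation of each matrix has Frobenius norm $\prec m^{-1/2}$, uniformly in $\delta\zeta$. Its operator norm is then $\prec1$ by (A1) and (T2).

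(d) Both $f_k$ and $\langle h_k^l,h_{k'}^l\rangle$ are odd in $x_k$. Their gradients are $\prec1$ and $\prec m^{-1/2}$ respectively. Use (A1) and (A3). ∎

### A.3 Derivatives of the network

A *diagram* is a multigraph of bounded size with additional half-edges, called *legs*. Each vertex belongs to a layer and carries a regular vector, its *weight*. Each edge carries $\hat W_l$ or $\Pi$. The *value* of a diagram is a tensor with one index per leg. To compute an entry, assign an index in $[m]$ to each vertex, equal to the indices of its legs. Multiply the corresponding entries of all weights and matrices, and sum over the assignments.

A *flattening* of a tensor colors its indices left or right and reads it as a matrix. It is *two-sided* if both colors occur.

**Lemma A.2.**

(a) A tree diagram with at least one leg has Frobenius norm $\prec\sqrt m$. Its two-sided flattenings have norm $\prec1$.

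(b) The value $s$ of a connected diagram without legs satisfies $|s|\prec m$ and $\|Ds\|\prec\sqrt m$.

*Proof.* (a) Repeatedly absorb legless end vertices into their neighbors' weights, using Lemma A.1(b). With one leg, a regular vector remains. Otherwise each remaining vertex is a diagonal tensor with at least two indices. Its two-sided flattenings are bounded by the sup norm of its weight. Absorb each edge matrix into one endpoint.

Bounds on all two-sided flattenings multiply when two tensors are contracted along one index. Indeed, in any two-sided coloring of the result, one factor has a free left index and the other has a free right index. Color the shared index right in the first and left in the second. The contraction is then a product of two-sided flattenings tensored with identities.

Finally, a flattening with a single left leg has rank at most $m$, which gives the Frobenius bound.

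(b) For a vertex $v$, let $g^v$ be the vector obtained by attaching a leg at $v$. It suffices to show that some $g^v$ is regular, since $s=\mathbf 1^\top g^v$.

Suppose first that there is no bridge. By (T3), the matrix obtained by attaching legs at any two vertices $v,w$ has norm $\prec1$. Taking $w=v$ bounds $\|g^v\|_\infty$. Varying the weight at $w$ changes $g^v$ by such a matrix applied to the variation of that weight, which has norm $\prec1$. Varying an edge replaces its matrix by one of norm at most $\ell m^{-1/2}$, so each coordinate of $g^v$ changes by $\prec m^{-1/2}$. Thus $g^v$ is regular.

In general, take an end component of the tree of bridgeless components. Absorb its regular vector across the bridge, using Lemma A.1(b), and repeat. ∎

**Slots and tags.** A derivative of $f_k$ of order $q$ has $q$ *slots*. A *weight slot* differentiates in one matrix $W_l$. An *input slot* differentiates in $X$, and so carries a factor $e_k\in\mathbb R^N$.

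A weight slot may also be tensored with a deterministic vector, its *tag*, that depends on $k$ and has norm at most $\ell$ and dimension at most $m^3$. Applying $D$ adds one slot: either an input slot, or a weight slot tagged by $\rho_k$. We treat the boundedly many choices of slot types separately. Flattenings of derivatives color whole slots.

**The expansion.** Regard $\sqrt m f=\sum_j\sigma(z^L_j)$ as a single vertex, the *root*, and put $\sigma(z^0):=x$. The product and chain rules act as follows.

- Differentiating an edge $\hat W_l$ removes it, attaches a leg to each endpoint, and gives a factor $m^{-1/2}$.
- Differentiating a weight $\sigma^{(n)}(z^l)$, with $l\ge1$, raises $n$ by one. It also adds an edge $\hat W_l$ to a new vertex of weight $\sigma(z^{l-1})$, after which the new edge or the new weight is differentiated. For $l=L$, an edge $\Pi$ and a vertex of weight $\mathbf 1$ are inserted first.
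- Differentiating the weight $x$ replaces it by $\mathbf 1$ and attaches a leg.

A derivative with $n$ weight slots is therefore a sum of boundedly many *terms*. Each term is $m^{-(n+1)/2}$ times a tensor product of $n+1$ tree diagrams, its *pieces*. Rejoining the two legs of every weight slot arranges the pieces in a rooted tree. The layers of the slots strictly decrease along its downward paths.

Call a piece a *leaf* if it has only one leg and that leg belongs to a weight slot. There are two kinds:

- a *forward leaf* is an undifferentiated vertex, equal to $\sqrt m\,h^{l-1}$;
- a *backward leaf* is a path from the root, equal to $\sqrt m\,b^l$.

A term with $q$ weight slots and no input slot has at least $q/L$ forward leaves.

Let $A_k$ be a flattening of one term, and let $t$ count the pieces with legs of both colors. Let $P_k$ be the tensor product of the left leaves, each divided by $\sqrt m$, and of the factors $e_k$ of left input slots. Define $P_k'$ likewise on the right; an empty product is $1$. By Lemma A.2(a), after reordering indices,
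$$A_k=m^{-t/2}\,(P_kP_k'^\top)\otimes\tilde A_k,\qquad\|\tilde A_k\|\prec1,\quad\|\tilde A_k\|_F\prec m^{t/2}.\tag{1}$$
Let $\kappa$ and $\kappa'$ be the norms of the matrices with columns $P_k$ and $P'_k$. Call a side *separated* if it contains an input slot or four forward leaves.

**Lemma A.3.**

(a) $\|A_k\|_F\prec1$. If the left side is separated, then $\kappa\prec1$, and likewise on the right.

(b) For a two-sided flattening, $\|A_k\|\prec m^{-1/2}$ and
$$\Big\|\sum_kA_kA_k^\top\Big\|+\Big\|\sum_kA_k^\top A_k\Big\|\prec\epsilon^2 .$$
If one side is separated, then also $\|\sum_ka_kA_k\|\prec\epsilon$.

(c) Suppose the flattening is two-sided and its right side is a single untagged slot $W_l$. There is $Z_k\prec1$ such that, for all $m\times m$ matrices $G$,
$$\|A_k[G]\|\le Z_k\Big(\frac{\|Gh_k^{l-1}\|+\|G^\top b_k^l\|}{\sqrt m}+\frac{\|G\|_F}{m}\Big).$$
This remains true if the factor $P_k$ is deleted.

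*Proof.* (a) The first claim follows from (1). An input slot makes the $P_k$ orthogonal. Four forward leaves make their pairwise inner products $\prec m^{-2}$, by Lemma A.1(d), and $N\le m^2$.

(b) Some piece has both colors, so $t\ge1$. If $t\ge2$, then $m^{-t/2}\kappa\prec\sqrt N/m\le\epsilon$.

If $t=1$, each side contains an input slot or a leaf. To see this, start at a weight slot of that color and walk away from the unique two-colored piece. Lemma A.1(c) and (T4) then give $\kappa\prec\epsilon\sqrt m$.

In both cases $m^{-t/2}\kappa\prec\epsilon$, and likewise for $\kappa'$. By (1), the three sums have norms $\prec m^{-t}\kappa^2$, $m^{-t}\kappa'^2$ and $m^{-t/2}\kappa\kappa'$ respectively.

(c) If $t\ge2$, then (1) gives the last summand. If $t=1$, one leg of the right slot is a leaf, so $P'_k$ is $h_k^{l-1}$ or $b^l_k$. ∎

### A.4 Means of derivatives

The next lemma supplies the cancellation needed to reach $N\approx m^2$.

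**Lemma A.4.** Let $M=\mathbb E[a_k\nabla^qf_k]$, where $q\ge1$ is bounded and all slots are weight slots. Then $\|M\|_F\prec m^{-1}$, and every two-sided flattening of $M$ has norm $\prec m^{-2}$.

*Proof.* Tags are deterministic, so we drop them. The Frobenius norm is the norm of the one-color flattening, and we treat both cases together.

**Reduction by symmetry.** Let $\pi$ range over partitions of the $2q$ legs into classes that each lie in one layer. Let $E_\pi$ be the indicator tensor that legs in the same class have equal indices. Let $O_\pi$ also require different classes of one layer to have different indices. Write $n_\pi$ for the number of classes and $n_\times$ for the number that contain both colors.

By (A2), $M$ is a combination of the mutually orthogonal $O_\pi$. Sign flips eliminate those with a singleton class in a layer below $L$. Moreover,
$$\|O_\pi\|_F^2\asymp m^{n_\pi},\qquad\|O_\pi\|\le\|E_\pi\|=m^{(n_\pi-n_\times)/2}.$$
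By inclusion–exclusion, $O_\pi$ is a bounded combination of the $E_{\pi'}$ with $\pi'$ coarser. Coarsening does not increase $n_\pi+n_\times$.

Also, $\langle M,E_{\pi'}\rangle=0$ if $\pi'$ has a singleton in layer $L$, because $f$ depends on $W_L$ only through $\Pi W_L$. Hence
$$\|M\|\le C\max_\pi m^{-(n_\pi+n_\times)/2}\,|\langle M,E_\pi\rangle|,\tag{2}$$
where the maximum is over partitions without singletons.

**Bounding one partition.** The scalar $s=\langle\nabla^qf_k,E_\pi\rangle$ is odd in $x_k$. By Cauchy–Schwarz, (A1) and (A3), any bound $\|Ds\|\prec a$ gives $|\langle M,E_\pi\rangle|\prec a+m^{-10}$.

Fix a term of the expansion. Contracting with $E_\pi$ merges the vertices whose legs share a class. This leaves, say, $n_c$ connected diagrams without legs. By Lemma A.2(b), the term has gradient $\prec m^{-(q+1)/2+n_c-1/2}$. Apart from the negligible error, its contribution to (2) is therefore $\prec m^{-(1+d_1+d_2)/2}$, where
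$$d_1=q+1-n_c,\qquad d_2=(n_\pi-n_c)+n_\times .$$

**Counting.** Every component contains a class, so it contributes a nonnegative amount to $d_2$. A component with legs of both colors contributes at least $1$, since it has either two classes or a two-colored class.

There are at least two leaves, and each is merged with another piece. Thus $d_1\ge1$, which proves the Frobenius bound.

For a two-sided flattening we need $d_1+d_2\ge3$. Some piece has both colors, so $d_2\ge1$, and only the case $d_1=1$ remains. Then exactly two pieces are merged, and they include all the leaves. So the tree of pieces is a path whose two ends are merged. The slots form a cycle through the components, and the color changes at least twice around this cycle. Two components thus have both colors, and $d_2\ge2$. ∎

### A.5 Proof of Theorem 5.2

Each application of (A1) and (T2) bounds a matrix by its mean and by two flattenings of its derivative. We repeat this until a side becomes separated.

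**Part 1.** Let $J_q$ be a matrix whose $k$-th row is a derivative of $f_k$ of order $q\ge1$. We show $\|J_q\|\prec1$ for every bounded $q$.

If there is an input slot, or if $q\ge4L$, this follows from (1) and Lemma A.3(a). Otherwise use downward induction on $q$. Lemma A.4 gives $\|\mathbb EJ_q\|\prec\sqrt N/m$. In (T2) for $DJ_q[V]$, placing the new slot with the columns gives $J_{q+1}$. Placing it with the rows gives norm $\prec\epsilon$, by Lemma A.3(b).

In particular $\|Dr\|\prec1$, and so $\|Da\|\prec1$.

**Part 2.** We prove more. For every two-sided flattening $A_k$ of a derivative of bounded order $q\ge2$, allowing input slots and tags,
$$\Big\|\sum_ka_kA_k\Big\|\prec\epsilon.\tag{3}$$
If there is an input slot, or if $q\ge8L$, every term has a separated side and Lemma A.3(b) applies. Otherwise use downward induction on $q$. The mean has norm $\prec N/m^2\le\epsilon^2$, by Lemma A.4. The derivative is
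$$\sum_kDa_k[V]\,A_k+\sum_ka_k\,DA_k[V].$$
In the first sum, the coefficients are Gaussian with covariance at most $\|Da\|^2I$. Its norm is $\prec\epsilon$ by (T2) and Lemma A.3(b). For the second sum, (T2) gives two instances of (3) of order $q+1$.

**Part 3.** The matrix $G=\sum_ka_kb_k^l(h_k^{l-1})^\top$ has mean zero, by sign flips in layer $l-1$. In $DG[V]$, the part from differentiating $a$ has norm $\prec\epsilon\sqrt m$, by (T2) and Lemma A.1(c). By (3), the remaining part is an $m\times m$ Gaussian matrix whose covariance has norm $\prec\epsilon^2$. It obeys the same bound.

Combining part 3 with Lemma A.3(c) gives a consequence that we use twice. Let $G=\sum_ka_k\nabla_\theta f_k$. For every sample $j$, evaluated on any linear list,
$$\|\nabla^{q+1}f_j[G,\cdot]\|_F\prec\epsilon\qquad(q\ge1).\tag{4}$$

**Part 4.** Primes denote evaluation on $\vartheta'$. Let $U_k=\nabla^q\nabla_\theta f_k$, with the $q$ extra slots as rows and the untagged gradient slot as columns. Define $U'_j$ similarly, with $q'$ extra slots. Let $K_{q,q'}$ be the block matrix whose $(k,j)$ block is $U'_jU_k^\top$ for $k\ne j$, and zero for $k=j$. We show $\|K_{q,q'}\|\prec\epsilon$ by downward induction. The theorem is the case $q=q'=0$.

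*Terminal case.* Suppose $q\ge5L$, or one of the $q$ slots is an input slot. The case of $q'$ is symmetric. Each term of $U_k$ has the form $P_k\otimes\tilde U_k$, with $\kappa\prec1$ and $\|\tilde U_k\|_F\prec1$. Its contribution has norm at most
$$\kappa\max_k\Big(\sum_j\|U'_j\tilde U_k^\top\|_F^2\Big)^{1/2}.$$
If $q'\ge1$, the inner sum is $\prec\epsilon^2$, because $\|\sum_jU_j'^\top U'_j\|\prec\epsilon^2$. If $q'=0$, apply Lemma A.3(c) with $G=b'_jh_j'^\top$. Up to a factor $\prec1$, the sum is at most
$$\sum_j\Big(\frac{\langle h_k,h'_j\rangle^2+\langle b_k,b'_j\rangle^2}{m}+\frac1{m^2}\Big),$$
which is $\prec\epsilon^2$ by Lemma A.1(c).

*Fluctuation.* Consider the part of $DK_{q,q'}[V]$ that differentiates $U_k$; the other part is symmetric. Placing the new slot with the columns gives $K_{q+1,q'}$.

Now place it with the rows, and restore the diagonal blocks. The resulting matrix is a product of two maps tensored with identities. The first sums over $j$ and is a matrix $J_{q'+1}^\top$, of norm $\prec1$. The second sends the slots of $U_k$ to the pair ($k$, new slot), and has norm $\prec\epsilon$ by Lemma A.3(b). Deleting the diagonal blocks at most doubles the norm.

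*Mean.* Only weight slots remain. By the Schur test for block matrices, and the symmetry between the two lists, it suffices to show
$$\sum_{k\ne j}\|\mathbb E\,U'_jU_k^\top\|\prec\epsilon\quad\text{for each }j.$$
We may drop the tags. By (A2), these means then lie in the span of the tensors $O_\pi$, which has bounded dimension. On this span, the operator norm is at most twice the maximum of boundedly many functionals $M\mapsto w'^\top Mw$, with unit vectors $w,w'$.

Choosing signs $c_k$, it is therefore enough to prove $|\mathbb E\psi|\prec\epsilon$ for
$$\psi=w'^\top U'_j\Big(\sum_{k\ne j}c_kU_k\Big)^{\!\top}w .$$
There are three cases.

- If $q\ge1$, then $|\psi|\prec\epsilon$ by (3).
- If $q=0$ and $q'\ge1$, then $|\psi|\prec\epsilon$ by (4).
- If $q=q'=0$, then $\|D\psi\|\prec\epsilon$ by (3) and (4). Since $\psi$ is odd in $x_j$, (A3) applies. ∎

### A.6 Proof of Theorem 4.1

Let $\xi=(\theta_0,X)$, with Gaussian law $\mathbb P$.

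**The level $\lambda$.** Operator norm bounds on the $\hat W_l$ give $\lambda\le C$. By the law of large numbers, applied layer by layer, $\|h^{L-1}\|^2\to q_*>0$ and $\|b^L\|^2\to\operatorname{Var}\sigma'(\sqrt{q_*}\,g)$ in probability, where $g\sim\mathcal N(0,1)$. This variance is positive by (P1). Hence $\lambda\ge c>0$.

**States.** Within an epoch, use the notation $u_k,v_k,\mathcal I$ of appendix A.1, and write $\phi_k=\nabla_\theta f_k$. After the first $n$ samples, record the state
$$\zeta=(\theta_0,\theta^-,(\Delta_I)_{I\in\mathcal I},X),\qquad\Delta=-\alpha\sum_{k\le n}r_k\,u_k\otimes\phi_k.\tag{5}$$
The list $\theta^{(k)}=\theta^-+\sum_Iv_{kI}\Delta_I$ is linear. For $k\le n+1$, it gives the true evaluation point of sample $k$. Write $J$ for the Jacobian of this list. Number the states of the first $\lceil\ell^2\rceil$ epochs consecutively as $\zeta^0,\zeta^1,\dots$.

**Step 1: a slowly varying test for good states.** Let $M_1,\dots,M_R$ be the following functions of $(\zeta,y)$, in the order listed. Each is maximized over samples or blocks.

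1. $\max_l\|\hat W_l\|$.
2. The sup norms of $x,z^1,\dots,z^L$, then of $\sqrt m\,\hat W_l^\top b^l$ for $l=L,\dots,1$, then of $r$.
3. The block norms of $H^0,\dots,H^{L-1},B^L,\dots,B^1$.
4. $\max_l\sqrt m\,|\langle h_k^l,h^l_{k'}\rangle|$, for $k\ne k'$.
5. $\|J\|$, then $\epsilon^{-1}\|(JJ^\top)_{\rm off}\|$, where "off" deletes the diagonal.
6. For $q=8L,\dots,2$: the largest value of $\epsilon^{-1}\|F_{q,n}\|$ over $n\le N$ and two-sided flattenings, where $F_{q,n}=\sum_{k\le n}r_k\,u_k\otimes D^{q-1}\phi_k$.

For admissible states, each $M_i\prec1$, by Lemma A.1 and appendix A.5. We also have the deterministic bound
$$\|\nabla M_i\|\le(\ell+M_1+\dots+M_{i-1})^C\quad\text{almost everywhere}.\tag{6}$$

For items 1–4, this follows from the variation formulas in Lemma A.1. The bounds of Lemma A.3 are polynomials in $\ell$ and items 1–4. Indeed, the only legless end vertex of a piece is the root, and absorbing it produces vectors controlled by item 2.

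Lemma A.3(b) then bounds $\|DJ[\delta]\|$, for unit $\delta$, by $\epsilon$ times such a polynomial. This covers item 5. For item 6, write the variation of $F_{q,n}=\sum r_kA_k$ as
$$\sum_k\delta r_kA_k+F_{q+1,n}[\delta].$$
The first summand has norm at most $\|\delta r\|\,\|\sum A_kA_k^\top\|^{1/2}$. The second is controlled by the preceding $M_i$, or by Lemma A.3(b) when $q=8L$. This proves (6).

Choose exponents $p_1,\dots,p_R$ successively large, and put
$$Q=\max\Big\{\max_i\frac{M_i}{\ell^{p_i}},\ \frac{M_1}{10},\ \frac{\|J\|^2}{2\lambda}\Big\}.$$
Then choose $C_0$ large. In this way we ensure the following.

- For admissible states, $M_i\le\ell^{p_i}/2$ for all $i$, outside probability $e^{-c\ell^3}$.
- On $\{Q\le1\}$, we have $\|\nabla Q\|\le\ell^{-20}$ almost everywhere.
- On $\{Q\le1\}$, the norms of $(JJ^\top)_{\rm off}$ and all $F_{2,n}$ are at most $\eta_0:=\ell^{-10}$.

**Step 2: stability.** Suppose $Q(\zeta^s)\le1$ for all $s<t$. We claim that the derivative of $\zeta^s$ in $(\xi,y)$ has norm at most $\ell^4$ for all $s\le t$.

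Take a unit variation of $(\xi,y)$. In a given epoch, put $\Lambda=1+\|\delta\theta^-\|$ and restrict attention to the samples processed so far. Differentiating (5) and the residuals gives
$$\delta\Delta=-\alpha\sum_k\delta r_k\,u_k\otimes\phi_k-\alpha F_{2,n}\,\delta\zeta,$$
$$\delta r_k=\beta_k+\langle\phi_k,\delta\theta^-\rangle+\langle v_k\otimes\phi_k,\delta\Delta\rangle .$$
Here $\beta_k=\langle\nabla_xf_k,\delta x_k\rangle-\delta y_k$. Since $M_1\le10$, we have $\|\beta\|\le C$.

Substitute the first identity into the second. As $\langle v_k,u_k\rangle=0$, only $(JJ^\top)_{\rm off}$ appears, and (T4) gives
$$\|\delta r-\beta-J\delta\theta^-\|\le C\ell\eta_0(\|\delta r\|+\|\delta\zeta\|),\qquad\|\delta\Delta\|\le C\sqrt\ell\,\|\delta r\|+C\eta_0\|\delta\zeta\|.$$
Consequently $\|\delta r\|\le C\Lambda$ and $\|\delta\zeta\|\le C\ell\Lambda$. At the end of the epoch,
$$\delta\theta^+=(I-\alpha J^\top J)\,\delta\theta^--\alpha J^\top\beta+O(\ell^2\eta_0\Lambda).$$
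Since $\alpha\|J\|^2\le2\gamma\le2$, the first matrix has norm at most one. Each epoch therefore replaces $\Lambda$ by at most $(1+C\ell^{-8})\Lambda+C$. Thus $\Lambda\le C\ell^2$ throughout, which proves the claim.

**Step 3: stability implies admissibility.** Let
$$Q_t=\max\big\{\|\xi\|/m^2,\ \max_{s<t}Q(\zeta^s)\big\},\qquad\chi=\min\{1,\,4(1-Q_t)_+\}.$$
By Steps 1 and 2, $\|\nabla\chi\|\le\ell^{-15}$ in $(\xi,y)$. On $\{\chi>0\}$, the states up to time $t$ have norm at most $m^C$.

Assume $\mathbb P(Q_t\le3/4)\ge1/2$ for every $y$. Put $\nu=\ell^6$, and let $\mathbb Q_y$ have density proportional to $\chi^\nu$ with respect to $\mathbb P$. This density is at most $2$. We claim that each $\zeta^s$ with $s\le t$ is admissible under these laws.

*(A1).* Set $\omega=\chi^{\nu/p}$ and $\bar F=\mathbb E_{\mathbb P}[\omega F]/\mathbb E_{\mathbb P}\omega$. Distinguishing $\chi\ge1/2$ from $\chi<1/2$ gives
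$$\|\nabla\omega\|\le\tfrac{2\nu}{p}\,\ell^{-15}\big(\omega+2^{-\ell^3}\mathbf 1_{\chi>0}\big).\tag{7}$$
Apply (T1) to $\omega(F-\bar F)$, which has mean zero. By Step 2 and Gaussian comparison, with norms taken under $\mathbb P$,
$$\|\omega(F-\bar F)\|_{L^p}\le C\ell^4\|\omega\,DF[V]\|_{L^p}+C\ell^{-9}\|\omega(F-\bar F)\|_{L^p}+m^C2^{-\ell^3}.$$
Absorb the middle term and normalize. Replacing $\bar F$ by the $\mathbb Q_y$-mean costs a factor $2$. This proves (A1), with constant $C\ell^4$.

*(A2).* SGD commutes with $\mathcal G$, and both $\mathbb P$ and $\chi$ are invariant.

*(A3).* If $y_k=0$, replacing $x_k$ by $-x_k$ changes neither the iterates nor $\chi$. An odd $\psi$ therefore has mean zero at that label vector.

Now move $y_k$ from $0$ to its actual value. Differentiating the mean, and using Step 2 and (7) with $p=1$, gives almost everywhere
$$|\partial_{y_k}\mathbb E_{\mathbb Q_y}\psi|\le\ell^4\|D\psi\|_{L^1}+C\ell^{-9}\|\psi-\mathbb E\psi\|_{L^1}+m^C2^{-\ell^3}.$$
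Apply (A1) and integrate in $y_k$.

**Step 4: closing the induction.** Work under the laws of Step 3. Let $\theta$ be any iterate or partial iterate up to time $t$, or a convex combination of two of them. Then $\theta-\theta_0$ is a sum of $O(\ell^2)$ gradient sums of the kind in Theorem 5.2(3). Hence each $\hat W_l$ has moved by $\prec\epsilon$ in operator norm. As in (4), integrating Lemma A.3(c) along $[\theta_0,\theta]$ gives
$$\|\nabla_\theta f(\theta,x_k)-\nabla_\theta f(\theta_0,x_k)\|\prec\epsilon .$$

The Gaussian law of $(\theta_0,X)$ is itself admissible. So (A1) and Lemma A.3(b) give
$$\big|\|\nabla_\theta f(\theta_0,x_k)\|^2-\lambda\big|\prec m^{-1/2}$$
under $\mathbb P$, and hence under $\mathbb Q_y$. These two bounds control the diagonal of the Gram matrix. Together with Theorem 5.2(4), they give
$$\|J(\vartheta')J(\vartheta)^\top-\lambda I\|\prec\epsilon\tag{8}$$
for all linear lists of such points.

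Initially $\|\hat W_l\|\le3$ outside probability $e^{-cm}$. Thus $\mathbb Q_y(Q(\zeta^t)>3/4)\le e^{-c\ell^3}$. Since $\mathbb Q_y\ge\mathbb P$ on $\{Q_t\le3/4\}$,
$$\mathbb P(Q_{t+1}>3/4)\le\mathbb P(Q_t>3/4)+e^{-c\ell^3}.$$
Also $\mathbb P(Q_0>3/4)\le e^{-m}$, and there are only polynomially many states. The assumption of Step 3 therefore holds throughout.

Apply (8) at all iterates and on polynomially fine grids of the segments in Proposition 3.1. Between grid points, use that $J$ is $m^C$-Lipschitz. Outside probability $e^{-\ell^2}$, Proposition 3.1 now gives both conclusions for the first $\lceil\ell^2\rceil$ epochs.

**Step 5: later epochs.** At the resulting point $\theta_*$, we have $\|r(\theta_*)\|\le m^C(1-\gamma/2)^{\ell^2}$. This is smaller than any fixed inverse power of $m$.

Choose $C'$ so large that every pair of lists in the ball of radius $m^{-C'}$ around $\theta_*$ has spectral confusion at most $\epsilon\ell^{C}$. While the iterates stay in this ball, the proof of Proposition 3.1 applies, including to incomplete epochs. It shows that an epoch moves the weights by at most $m^C\|r(\theta^-)\|$ and multiplies the residual norm by at most $1-\gamma/2$.

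The total movement is therefore below half the radius, so the iterates never leave the ball. Both conclusions hold for all time, after enlarging $C_1$ and then $C_0$. The weights converge to a point of zero loss. ∎

## B Technical lemmas

**(T1) Pisier's inequality** (Pisier, 1986). Let $\xi,V$ be independent standard Gaussian vectors. Let $F$ be locally Lipschitz, integrable, and valued in a finite-dimensional normed space. For $p\ge1$,
$$\|F(\xi)-\mathbb EF(\xi)\|_{L^p}\le\tfrac\pi2\|DF(\xi)[V]\|_{L^p}.$$

**(T2) Gaussian matrix series** (Tropp, 2012, after integrating the tail bound). For matrices $A_i$ with both dimensions at most $n$, and independent standard Gaussians $g_i$,
$$\Big\|\sum_ig_iA_i\Big\|_{L^p}\le C\sqrt{p+\log n}\,\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.$$
The two square roots are the norms of the flattenings that place $i$ with the columns and with the rows.

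We also use *Gaussian comparison*. If a centered Gaussian vector $g'$ has covariance at most $\tau^2I$, then $\|\mathcal A g'\|_{L^p}\le\tau\|\mathcal Ag\|_{L^p}$ for every linear map $\mathcal A$. To prove it, add an independent Gaussian vector and apply Jensen's inequality. In particular, an $m\times m$ Gaussian matrix with such a covariance has norm $\prec\tau\sqrt m$.

**(T3) Graph sums** (Mingo and Speicher, 2012). Place an $m\times m$ matrix $A_e$ on each edge of a connected multigraph, with loops allowed. Suppose its tree of two-edge-connected components has $j\ge2$ leaves. Sum the product of the matrix entries over all assignments of indices to vertices. The absolute value of this sum is at most $m^{j/2}\prod_e\|A_e\|$.

We use the following consequence. Attaching two legs to a connected bridgeless diagram gives a matrix $M$ with $\|M\|\le\prod_e\|A_e\|$, where weights count as diagonal loops. Indeed, for unit vectors $u,u'$, replace the legs by pendant edges carrying $u\mathbf 1^\top/\sqrt m$ and $u'\mathbf 1^\top/\sqrt m$. Then $j=2$, and the sum equals $m\,u^\top Mu'$.

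**(T4) Schur multipliers.** For vectors $u_j,v_k$ and any matrix $M$,
$$\big\|(\langle v_k,u_j\rangle M_{kj})_{k,j}\big\|\le\max_k\|v_k\|\,\max_j\|u_j\|\,\|M\|.$$
Indeed, the matrix on the left is $\operatorname{diag}(v_k^\top)(M\otimes I)\operatorname{diag}(u_j)$.
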